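# Tight Finite-Time Bounds for Stochastic Descent Ascent without Smoothness or Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent ascent (SGDA) is the basic algorithm for minimax problems in machine learning. For nonsmooth objectives that are $\rho$-weakly convex in one variable and $\mu$-strongly concave in the other, its best known sample complexity is $\tilde O(\epsilon^{-6})$, with a step-size ratio that diverges as $\epsilon\to0$. The rate $\epsilon^{-4}$ has been known only for algorithms with inner loops or auxiliary iterates.

We prove that unmodified SGDA, with one sample per step, finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps for every constant step-size ratio above $\rho/\mu$. At or below this ratio it can fail even without noise. With the ratio $2\rho/\mu$, our bound matches a lower bound for all algorithms up to an absolute constant, unless the gradient bounds are small relative to the initial gap.

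For merely concave problems, we improve the complexity from $O(\epsilon^{-8})$ to $O(\epsilon^{-6})$. Both upper bounds extend to Markovian samples. The proof uses a Lyapunov function that looks ahead along the trajectory.

## 1 Introduction

Stochastic gradient descent ascent is an iterative method for problems of the form
$$\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y). \tag{1}$$
Such problems arise in distributionally robust learning [RLLY22], fairness-aware ranking [HQLY24] and generative modeling [HRU+17]. Given noisy subgradients $g_t^x,g_t^y$ at $z_t=(x_t,y_t)$, the method performs the projected updates
$$x_{t+1}=\Pi_{\mathcal X}(x_t-\beta_tg_t^x),\qquad y_{t+1}=\Pi_{\mathcal Y}(y_t+\alpha_tg_t^y). \tag{2}$$

When $f$ is nonconvex in $x$, the usual analysis treats (2) as a two-time-scale recursion in which $y_t$ tracks the maximizer of $f(x_t,\cdot)$. For smooth, strongly concave problems this maximizer is Lipschitz in $x$, and a large constant ratio $\alpha_t/\beta_t$ suffices [LJJ20]. Without smoothness there is no uniform Lipschitz bound. The existing analysis then keeps $x_t$ almost frozen while $y_t$ converges, and needs $\tilde O(\epsilon^{-6})$ samples [LJJ25].

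By comparison, the plain stochastic subgradient method needs $O(\epsilon^{-4})$ samples for weakly convex minimization [DD19]. Modified algorithms reach this rate for (1) as well [YXL+20, HQLY24]. To our knowledge, it has remained open whether (2) itself does so, and whether it converges at all with a constant ratio. We answer both questions. Our contributions are the following.

1. **Optimal Finite-Time Bound:** For nonsmooth weakly convex, strongly concave problems, (2) has sample complexity $O(\epsilon^{-4})$, with linear dependence on $\kappa=\rho/\mu$. We prove a matching lower bound for all algorithms.
2. **Exact Step-Size Ratio:** A constant ratio guarantees convergence on this class if and only if it exceeds $\kappa$. Above the threshold, decreasing step sizes give almost sure convergence to stationarity.
3. **Concave Problems:** Without strong concavity, (2) has sample complexity $O(\epsilon^{-6})$.
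4. **Markovian Noise:** The upper bounds hold along one trajectory of a uniformly ergodic Markov chain, at the cost of the mixing time and a logarithm.

Section 2 discusses earlier work, and Section 3 gives the assumptions. The results are in Section 4 and the proof is outlined in Section 5. Section 6 concludes. Complete proofs are in the appendices.

**Table 1.** Sample complexity for nonsmooth weakly convex minimax problems. Logarithmic factors in earlier results are omitted.

| Reference | Unmodified SGDA | Markovian noise | Strongly concave | Concave |
|---|---|---|---|---|
| [RLLY22] | ✗ | ✗ | $\epsilon^{-4}$ (structured case) | $\epsilon^{-6}$ |
| [YXL+20] | ✗ | ✗ | $\epsilon^{-4}$ | – |
| [HQLY24] | ✗ | ✗ | $\epsilon^{-4}$ | – |
| [LJJ25] | ✓ | ✗ | $\epsilon^{-6}$ | $\epsilon^{-8}$ |
| **This paper** | ✓ | ✓ | $\epsilon^{-4}$ | $\epsilon^{-6}$ |

## 2 Related Work

**Smooth Problems:** Finite-time bounds for (2) with a nonconvex objective were proved in [LJJ20]. Alternating and proximal variants are studied in [YOLH22, BB23]. These arguments need a Lipschitz gradient, at least in the maximizing variable. The local analysis of [LFDJ22] shows that a ratio of the order of the condition number is necessary and sufficient near an equilibrium. Our counterexample below the threshold is a constrained version of the quadratic examples used there. Lower bounds for smooth stochastic minimization and minimax optimization appear in [ACD+23] and [ZWY26].

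**Nonsmooth Problems:** We use the Moreau-envelope criterion of [DD19]. The methods of [RLLY22, YXL+20] solve a sequence of proximal subproblems, and [HQLY24] replaces the inner loop by an auxiliary iterate. Objectives that are not weakly convex are treated in [SL26] under a different criterion. The closest work is [LJJ25], which studies the same algorithm and criterion as we do. We improve both of its nonsmooth exponents by two. In the strongly concave case we also remove the diverging ratio.

**Proof Techniques:** For smooth noiseless saddle flows, the kinetic energy plus a multiple of $f$ is a classical Lyapunov function [BM64, SRLH98]. It gives the sufficiency of a ratio above $\kappa$ in that setting. It is discontinuous for nonsmooth $f$, and our Lyapunov function replaces it by an expression that contains no derivatives. Comparing a trajectory with itself at two times is related to the doubling of variables in [Kru70] and to the last-iterate analysis in [SZ13]. For Markovian samples we condition on the past at a lag, as in [DAJJ12]. We also absorb a telescoping noise–iterate cross term into the Lyapunov function, as is done for Markovian stochastic approximation in [BMP90, HKM24].

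## 3 Problem Formulation

All norms are Euclidean, and the initial point $z_0\in\mathcal X\times\mathcal Y$ is deterministic.

**Assumption 3.1.** The set $\mathcal X$ is closed and convex. The set $\mathcal Y$ is compact and convex, with diameter $D$. The function $f$ is bounded below, and for some $\rho>0$ and $\mu\ge0$:

1. $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex for every $y$, and $f(x,\cdot)+\frac\mu2\|\cdot\|^2$ is concave for every $x$;
2. $|f(x,y)-f(x',y')|\le G_x\|x-x'\|+G_y\|y-y'\|$.

No differentiability is assumed in either variable. When $\mu>0$, the Lipschitz condition already forces $\mathcal Y$ to be bounded. We fix a number
$$\Delta\ \ge\ \Phi(x_0)-\inf f .$$
For example, $\Phi(x_0)-\inf\Phi+G_yD$ is a valid choice. We call $(p,q)$ a *subgradient* of $f$ at $(x,y)$ if, for all $a\in\mathcal X$ and $b\in\mathcal Y$,
$$\begin{aligned}f(a,y)&\ge f(x,y)+\langle p,a-x\rangle-\tfrac\rho2\|a-x\|^2,\\ f(x,b)&\le f(x,y)+\langle q,b-y\rangle-\tfrac\mu2\|b-y\|^2.\end{aligned}\tag{3}$$

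We allow two models for the samples.

**Assumption 3.2.** One of the following holds.

- **(U)** Let $\mathcal F_t=\sigma(g_0,\dots,g_{t-1})$. Then $\mathbb E[g_t|\mathcal F_t]$ is a subgradient of $f$ at $z_t$. Moreover $\mathbb E[\|g_t^x\|^2|\mathcal F_t]\le G_x^2$ and $\mathbb E[\|g_t^y\|^2|\mathcal F_t]\le G_y^2$.
- **(M)** $\{O_t\}$ is a Markov chain with kernel $P$, stationary law $\pi$ and arbitrary initial law, and $f=\int F(\cdot\,;o)\,\pi(do)$. Every $F(\cdot\,;o)$ satisfies items 1 and 2 of Assumption 3.1. The vector $g_t=g(z_t,O_t)$ is a measurably chosen subgradient of $F(\cdot\,;O_t)$ at $z_t$, with $\|g_t^x\|\le G_x$ and $\|g_t^y\|\le G_y$. Here $\mathcal F_t=\sigma(O_0,\dots,O_{t-1})$.

Under (M), let $d(\tau)=\sup_o\|P^\tau(o,\cdot)-\pi\|_{TV}$. We assume that $t_{\rm mix}=\min\{\tau\ge1:d(\tau)\le1/4\}$ is finite.

**Assumption 3.3.** The step sizes satisfy $\alpha_t=r\beta_t$ for a constant $r>0$. The sequence $\beta_t$ is positive and nonincreasing, with $\rho\beta_0\le1$ and $\sum_t\beta_t=\infty$.

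Constant step sizes are included. To measure stationarity, define the Moreau envelope
$$\Psi(x)=\min_{a\in\mathcal X}\big\{\Phi(a)+\rho\|a-x\|^2\big\},$$
and let $\hat x$ be the minimizer. Then $\nabla\Psi(x)=2\rho(x-\hat x)$, and this vector is a subgradient of the constrained problem (1) at $\hat x$ [DD19]. We control both players through
$$\mathcal G(x,y)=\|\nabla\Psi(x)\|^2+\frac{\rho^2}{r}\operatorname{dist}\big(y,\ \operatorname{argmax}f(\hat x,\cdot)\big)^2 .$$
In particular, $\mathbb E\mathcal G\le\epsilon^2$ implies the usual criterion $\mathbb E\|\nabla\Psi\|^2\le\epsilon^2$.

## 4 Main Results

Throughout, $C$ denotes an absolute constant that may change between occurrences, and
$$G^2=G_x^2+rG_y^2,\qquad B_n=\sum_{t<n}\beta_t .$$
The sampling model enters through one sequence.

**Definition 4.1.** Under (U), the *noise level* is $\eta_t=\rho\beta_t$. Under (M), it is any nonincreasing sequence with
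$$\eta_t\ \ge\ \min_{0\le\tau\le t}\Big\{\rho\sum_{i=t-\tau}^t\beta_i+d(\tau)^2\Big\}.$$

**Theorem 4.1.** Let Assumptions 3.1–3.3 hold, and let $\rho B_n\ge1$.

**(a)** If $r\mu>\rho$, then with $\gamma=\min\{1,\ r\mu/\rho-1\}$,
$$\frac1{B_n}\sum_{t<n}\beta_t\,\mathbb E\mathcal G(z_t)\le\frac{C\Delta}{\gamma B_n}+\frac{CG^2}{\gamma^2B_n}\sum_{t<n}\beta_t\eta_t .$$

**(b)** For every $\mu\ge0$ and $r>0$,
$$\frac1{B_n}\sum_{t<n}\beta_t\,\mathbb E\mathcal G(z_t)\le\frac{C\Delta}{B_n}+\frac{CG^2}{B_n}\sum_{t<n}\beta_t\eta_t+\frac{C\rho^2D^2}{r}.$$

All results of this section are proved in Appendix B.

**Comparison with minimization:** Under (U) and with $r=2\kappa$, part (a) has the same form as the bound of [DD19] for the stochastic subgradient method. The maximizing player changes the second moment from $G_x^2$ to $G_x^2+2\kappa G_y^2$.

**Dependence on the problem:** The bounds contain neither the dimension nor any measure of how fast one player's subgradient varies with the other player's variable.

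### 4.1 Choice of step size

Let $\tau=1$ under (U), and let $\tau=t_{\rm mix}\lceil\log_2n\rceil$ under (M), where $n\ge2$.

**Corollary 4.1.** Choose $r=2\kappa$ if $\mu>0$, or $r=C\rho^2D^2/\epsilon^2$ for any $\mu\ge0$. Let $\epsilon^2\le\min\{\rho\Delta,G^2\}$, and use the constant step size $\beta=\sqrt{\Delta/(\tau\rho G^2n)}$. Then $\frac1n\sum_{t<n}\mathbb E\mathcal G(z_t)\le\epsilon^2$ as soon as, respectively,
$$n\ge C\tau\rho\Delta\,\frac{G_x^2+\kappa G_y^2}{\epsilon^4}\qquad\text{or}\qquad n\ge C\tau\rho\Delta\Big(\frac{G_x^2}{\epsilon^4}+\frac{\rho^2D^2G_y^2}{\epsilon^6}\Big). \tag{4}$$

Thus a uniformly chosen iterate is $\epsilon$-stationary. With decreasing step sizes, the whole sequence approaches stationarity.

**Corollary 4.2.** Let $r\mu>\rho$ and $\beta_t=\beta_0/(t+1)^\nu$, with $\rho\beta_0\le1$ and $1/2<\nu\le1$. Then $\mathcal G(z_t)\to0$ almost surely.

Consequently, at every limit point $(x,y)$ of the iterates, $x$ is stationary for (1) and $y$ maximizes $f(x,\cdot)$.

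### 4.2 How Much Time-Scale Separation Is Needed

The condition $r>\kappa$ cannot be relaxed, even to equality.

**Proposition 4.1.** Let $\rho,\mu>0$ and $0<r\le\kappa$. There are a two-dimensional instance of Assumption 3.1 and an initial point such that (2), run with exact gradients and any step sizes satisfying Assumption 3.3, obeys
$$\frac1{B_n}\sum_{t<n}\beta_t\|\nabla\Psi(x_t)\|^2\ge\frac{(r\mu)^2}{36}\qquad\text{for all }n\ge1 .$$

Together with Theorem 4.1(a), this identifies the threshold exactly. For instance, equal step sizes work on the whole class precisely when $\mu>\rho$.

### 4.3 Optimality among All Algorithms

Under (U), no algorithm improves on the first bound in (4).

**Theorem 4.2.** There is an absolute constant $c_0>0$ with the following property. Let $\rho,\mu,\Delta>0$, $G_x^2\ge2\rho\Delta$, $G_y^2\ge4\mu\Delta$ and $\epsilon^2\le c_0\rho\Delta$. Consider any randomized algorithm that uses at most
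$$c_0\,\rho\Delta\,(G_x^2+\kappa G_y^2)/\epsilon^4$$
stochastic subgradients. Then there is an instance of Assumptions 3.1 and 3.2(U), with these parameters, on which its output $x$ satisfies $\mathbb E\|\nabla\Psi(x)\|^2>\epsilon^2$.

The proof takes the hard functions of [ACD+23] and attaches them to the maximizing variable by a quadratic coupling, as in [ZWY26]. We adapt this construction to bounded domains and bounded second moments.

### 4.4 Application in Distributionally Robust Learning

Let $\mathcal Y$ be the simplex in $\mathbb R^m$, and let
$$F(x,y;o)=\sum_{i=1}^my_i\,l_i(x;o)-\varphi(y).$$
Suppose the losses $l_i\in[0,1]$ are $\rho$-weakly convex, with subgradients of norm at most $L$. Suppose the penalty $\varphi$ is $\mu$-strongly convex, with subgradients of norm at most $L_\varphi$ on $\mathcal Y$. Both may be nonsmooth.

Our assumptions hold with $G_x=L$, $G_y=\sqrt m+L_\varphi$ and $\Delta=1+\sqrt2L_\varphi$. Hence (2), run along a single Markov trajectory, finds an $\epsilon$-stationary point in $\tilde O(t_{\rm mix}\epsilon^{-4})$ steps. Without the penalty, it needs $\tilde O(t_{\rm mix}\epsilon^{-6})$ steps.

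## 5 Proof Sketch

We first explain the argument in continuous time and without noise. Rescaling $y$ makes $r=1$, so the condition of Theorem 4.1(a) becomes $\mu>\rho$. By (3), for all comparison points $a$ and $b$,
$$\begin{aligned}\tfrac{d}{dt}\tfrac12\|x_t-a\|^2&\le f(a,y_t)-f(z_t)+\tfrac\rho2\|x_t-a\|^2,\\ \tfrac{d}{ds}\tfrac12\|y_s-b\|^2&\le f(z_s)-f(x_s,b)-\tfrac\mu2\|y_s-b\|^2.\end{aligned}$$
We use these at two different times $s<t$. The minimizing player is compared with its past, $a=x_s$. The maximizing player is compared with its future, $b=y_t$. The cross term $f(x_s,y_t)$ then appears in both inequalities with opposite signs, so it never has to be estimated.

Fix $c\in(\rho,\mu)$ and let $A_s[u_t]=\int_s^\infty ce^{-c(t-s)}u_t\,dt$. Write $S_s^x=A_s\|x_t-x_s\|^2$ and $S_s^y=A_s\|y_t-y_s\|^2$. The Lyapunov function is
$$V_s=A_s\big[f(z_t)+\tfrac c2\|y_t-y_s\|^2\big].$$
Differentiating and using the second inequality gives
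$$\dot V_s/c\le A_s[f(z_t)-f(x_s,y_t)]-\tfrac{\mu-c}2S_s^y .$$
Averaging the first inequality and integrating by parts bounds the first term on the right by $-\frac{c-\rho}2S_s^x$. Therefore
$$\dot V_s/c\le-\tfrac{c-\rho}2S_s^x-\tfrac{\mu-c}2S_s^y .$$
So at most times $s$, the trajectory moves little over a horizon of order $1/\rho$.

### 5.1 Handling the comparison with the future

In the stochastic recursion, $y_t$ depends on the noise $\xi_s$. The term $\langle\xi_s^y,A_s[y_t]-y_s\rangle$ therefore has nonzero mean, and Cauchy–Schwarz bounds it only by a quantity of order $G\sqrt{S_s^y}$. We instead track the cross term $\langle A_s[\xi_t^y],A_s[y_t]-y_s\rangle$. An exact telescoping identity replaces $\xi_s^y$ by its forward average, whose second moment is of order $G^2\eta_s$.

### 5.2 Handling the Markovian noise

Subgradients are discontinuous in the iterate, so their conditional bias need not be small. Function values, however, are Lipschitz. We show that the conditional mean of $g_t$, given the past at a suitable lag, satisfies (3) up to a small error. This holds for all comparison points simultaneously, so a future iterate may be substituted afterwards.

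### 5.3 From small movement to stationarity

Finally, we compare both players with the saddle point of $f(a,b)+\rho\|a-x_s\|^2$. If $z_s$ is far from this point, the trajectory must move. This bounds $\mathcal G(z_s)$ by a multiple of $\rho^2(S_s^x+S_s^y)$, plus noise.

## 6 Conclusion and Future Directions

Unmodified SGDA attains the optimal sample complexity for nonsmooth weakly convex, strongly concave problems. The step-size ratio it needs is any constant above $\rho/\mu$.

Several questions remain. We do not claim that the factor $\gamma^{-2}$ near the threshold or the logarithm under Markovian sampling is necessary. Our lower bound covers only the strongly concave case. It would also be useful to extend the analysis to mirror ascent, which should improve the dependence on $m$ in Section 4.4.

# Appendices

## A Notation

**Rescaling.** Replace $y$ by $y/\sqrt r$. In the new variables, $f$ is $G$-Lipschitz and $r\mu$-strongly concave, and $\mathcal Y$ has diameter $\bar D=D/\sqrt r$. The functions $\Phi$ and $\Psi$ are unchanged, and the factor $\rho^2/r$ in $\mathcal G$ becomes $\rho^2$. With $h_t=(g_t^x,-\sqrt r\,g_t^y)$, the recursion is
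$$z_{t+1}=\Pi_{\mathcal X\times\mathcal Y}(z_t-\beta_th_t),\qquad \mathbb E[\|h_t\|^2|\mathcal F_t]\le G^2 .$$
We use these variables everywhere except in the proof of Theorem 4.2.

**Constants.** For part (a) of Theorem 4.1, take $\gamma$ as stated and $\chi=0$. For part (b), take $\gamma=\chi=1$. Define
$$\rho_1=(1+\tfrac\gamma8)\rho,\qquad c=(1+\tfrac\gamma2)\rho,\qquad \mu_1=(1+\tfrac{7\gamma}8)\rho,\qquad N_t=\frac{G^2\eta_t}{\gamma\rho}+\chi\rho\bar D^2 .$$

**Noise.** Let $\tau_t=0$ under (U). Under (M), let $\tau_t$ attain the minimum in Definition 4.1. Set
$$\ell_t=\sum_{i=t-\tau_t}^t\beta_i,\qquad \hat h_t=\mathbb E[h_t|\mathcal F_{t-\tau_t}],\qquad \xi_t=h_t-\hat h_t .$$
Then $\beta_t\le\ell_t\le\eta_t/\rho$ and $\mathbb E\|\xi_t\|^2\le G^2$, and $\xi_t$ is $\mathcal F_{t+1}$-measurable. Under (M), comparison with $\tau=0$ gives $\rho\ell_t+d(\tau_t)^2\le\min\{\eta_t,2\}$.

**Forward averages.** Let $\theta_t=c\beta_t\le3/2$. Let $Q_{s,t}=\prod_{i=s}^t(1+\theta_i)^{-1}$, with $Q_{s,s-1}=1$. For $t\ge s$, the weights
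$$w_{s,t}=\theta_tQ_{s,t}=Q_{s,t-1}-Q_{s,t}$$
sum to one. Write $A_s[u_t]=A_su=\sum_{t\ge s}w_{s,t}u_t$. The averaged index is always $t$. We use two identities:
$$A_{s+1}u-A_su=\theta_s(A_su-u_s), \tag{5}$$
$$A_s\Big[\frac{u_{t+1}-u_t}{\beta_t}\Big]=c\,(A_su-u_s). \tag{6}$$
The first follows from $w_{s+1,t}=(1+\theta_s)w_{s,t}$ for $t>s$. The second is summation by parts.

Every sequence averaged below has $L^1$ norm $O((1+B_t)^2)$, while $Q_{0,t}\le e^{-cB_{t+1}/2}$. Hence the series converge absolutely, almost surely and in $L^1$, and (6) has no boundary term at infinity.

Finally, define
$$S_s^x=A_s\|x_t-x_s\|^2,\qquad S_s^y=A_s\|y_t-y_s\|^2,\qquad S_s=S_s^x+S_s^y .$$
Summing (5) with $u=N$ shows that the following two expressions agree:
$$R_n:=A_nN+\sum_{s<n}\theta_sN_s=A_0N+\sum_{s<n}\theta_sA_sN. \tag{7}$$

## B Proofs of the Results in the Main Paper

**Proof of Theorem 4.1.** Lemmas C.3 and C.4, together with (7), give
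$$\sum_{s<n}\theta_s\,\mathbb E\mathcal G(z_s)\le\frac{C\rho}\gamma\big(\Delta+\rho\bar D^2+R_n\big).$$
The sequence $N_t$ is nonincreasing and $\sum_{s<n}\theta_s\ge1$. Thus $A_nN\le N_n\le\sum_{s<n}\theta_sN_s$, and so $R_n\le3\rho\sum_{s<n}\beta_sN_s$. Dividing by $c\ge\rho$,
$$\sum_{s<n}\beta_s\,\mathbb E\mathcal G(z_s)\le\frac C\gamma(\Delta+\rho\bar D^2)+\frac{CG^2}{\gamma^2}\sum_{s<n}\beta_s\eta_s+C\chi\rho^2\bar D^2B_n .$$

For (a), apply strong concavity of $f(x_0,\cdot)$ at the midpoint of a diameter of $\mathcal Y$. This gives $\Delta\ge r\mu\bar D^2/8\ge\rho\bar D^2/8$. For (b), use $\rho\bar D^2\le\rho^2\bar D^2B_n$. In both cases the term $\rho\bar D^2$ is absorbed. ∎

**Proof of Corollary 4.1.** In both cases (4) implies $n\ge C\tau\rho\Delta G^2/\epsilon^4$. The restriction on $\epsilon$ then gives $1/n\le\rho\beta\le1$.

Under (M), we have $d(jt_{\rm mix})\le2^{-j}$, so $d(\tau)^2\le n^{-2}\le\rho\beta$. We may therefore take $\eta_t=2$ for $t<\tau$, and $\eta_t=\min\{2,\rho\beta(\tau+2)\}$ for $t\ge\tau$. Hence $\frac1n\sum_{t<n}\eta_t\le5\tau\rho\beta$. The same bound is immediate under (U).

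In both cases $\gamma=1$, and the first two terms in Theorem 4.1 are at most
$$C\Big(\frac\Delta{\beta n}+\tau\rho\beta G^2\Big)=2C\sqrt{\frac{\tau\rho\Delta G^2}n}\le\frac{\epsilon^2}2 .$$
In case (b), the choice of $r$ makes the third term at most $\epsilon^2/2$. ∎

**Proof of Corollary 4.2.** Fix $\nu'\in(1/2,\nu)$. Using lags $t_{\rm mix}\lceil\log_2(t+2)\rceil$ for large $t$ under (M), we may take $\eta_t=O((t+1)^{-\nu'})$. Letting $n\to\infty$ in Theorem 4.1(a) gives $\sum_t\beta_t\mathcal G(z_t)<\infty$ almost surely.

Let $(a,b)$ be the saddle point of $f(a,b)+\rho\|a-x\|^2$, and let $(a',b')$ be the one for $x'$. Strong monotonicity gives
$$\rho\|a-a'\|^2+r\mu\|b-b'\|^2\le2\rho\langle x-x',a-a'\rangle .$$
So the saddle point is Lipschitz in $x$, and $\sqrt{\mathcal G}$ is $L$-Lipschitz for some finite $L$.

The martingale $\sum_t\beta_t(\|h_t\|-\mathbb E[\|h_t\|\,|\mathcal F_t])$ is bounded in $L^2$ and therefore converges. Hence, almost surely,
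$$\|z_t-z_s\|\le G(B_t-B_s)+o(1)$$
as $s\to\infty$, uniformly in $t\ge s$.

Suppose $\sqrt{\mathcal G(z_s)}\ge2\delta>0$ for infinitely many $s$. For every large such $s$, we have $\mathcal G(z_t)\ge\delta^2$ whenever $0\le B_t-B_s\le\delta/(2LG)$. The tail of $\sum_t\beta_t\mathcal G(z_t)$ starting at $s$ is then at least $\delta^3/(2LG)$. This contradicts convergence of the series. ∎

**Proof of Proposition 4.1.** Put $\bar\mu=r\mu\le\rho$. In the rescaled variables, take $z_0=(1,0)$ and
$$f(x,y)=-\tfrac\rho2x^2+2\rho xy-\tfrac{\bar\mu}2y^2,\qquad |x|\le1,\quad |y|\le2\rho/\bar\mu .$$
Then $\Phi(x)=kx^2/2$ with $k=4\rho^2/\bar\mu-\rho\ge3\rho$. Hence
$$|\nabla\Psi(x)|=\frac{2\rho k}{2\rho+k}|x|\ge\rho|x| .$$

Before projection, a step maps $z$ to $(I+\beta_tJ)z$, where $J=\begin{pmatrix}\rho&-2\rho\\2\rho&-\bar\mu\end{pmatrix}$. Consider the quadratic form
$$E(z)=\det[z,Jz]=2\rho(x^2+y^2)-(\rho+\bar\mu)xy .$$
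It lies between $\rho\|z\|^2$ and $3\rho\|z\|^2$. An unprojected step multiplies it by
$$\det(I+\beta_tJ)=1+\beta_t(\rho-\bar\mu)+\beta_t^2(4\rho^2-\rho\bar\mu)\ge1 .$$
A step with an active projection ends on the boundary of the box, where $E\ge\rho$. Thus $E(z_t)\ge\rho$ for all $t$, which implies $|x_t|+|y_t|\ge1/2$.

Also $|y_{t+1}|\le(1-\beta_t\bar\mu)|y_t|+2\rho\beta_t|x_t|$. Summing and using $y_0=0$ gives
$$\bar\mu\sum_{t<n}\beta_t|y_t|\le2\rho\sum_{t<n}\beta_t|x_t| .$$
Hence $B_n^{-1}\sum_{t<n}\beta_t|x_t|\ge\bar\mu/(6\rho)$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 4.2.** We use the following properties of the randomly rotated hard instance in [ACD+23, Section 4]. There is an absolute constant $K\ge1$ such that, for each integer $T\ge4$ and each $p\in(0,1]$, there is a random function $H_0$ on a Euclidean space with these properties:

- $\nabla H_0$ is $K$-Lipschitz, and $\|\nabla H_0(u)-u/5\|\le K\sqrt T$ for all $u$.
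- $H_0$ has an unbiased gradient oracle with variance at most $K^2/p$.
- For any randomized algorithm, with probability at least $1/2$, its first $\lfloor T/(4p)\rfloor$ queries all satisfy $\|\nabla H_0\|\ge1/2$.

Put $\lambda=16K\epsilon/\rho$ and $H(u)=8\epsilon\lambda H_0(u/\lambda)$. Let $m=\rho/(10K)$ and $R=80K^2\epsilon\sqrt T/\rho$. Then $\nabla H$ is $\rho/2$-Lipschitz, and
$$\|\nabla H(u)-mu\|\le mR\qquad\text{for all }u. \tag{8}$$
Take the largest $T$ with $44\rho R^2\le\Delta$. For a variance budget $\sigma^2\ge\rho\Delta$, take $p=64K^2\epsilon^2/\sigma^2$. If $c_0$ is small, then $T\ge8$ and $p\le1$. The oracle for $H$ has variance at most $\sigma^2$. With probability at least $1/2$, the first $\Omega(\rho\Delta\sigma^2/\epsilon^4)$ queries all have $\|\nabla H\|\ge4\epsilon$.

Let $\mathcal X$ be the ball of radius $R$ about the origin. We use two instances.

*Noise in $x$.* Let $\mathcal Y$ be a single point, $f=H$, and $\sigma^2=G_x^2/2$. On $\mathcal X$ we have $\|\nabla H\|\le\rho R$, so all parameter constraints hold. By (8), $\langle\nabla\Phi(x),x\rangle\ge0$ when $\|x\|=R$.

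*Noise in $y$.* Let $\sigma^2=\kappa G_y^2/4$ and $u=y\sqrt{2/\kappa}$, and define
$$f(x,y)=H(u)-\tfrac\rho2\|u-x\|^2,\qquad\|u\|\le3R .$$
This function is $\rho$-weakly convex in $x$. It is $\rho/2$-strongly concave in $u$, hence $\mu$-strongly concave in $y$.

Its gradients in $x$ and $u$ have norms at most $4\rho R$ and $6\rho R$. Both are at most $\sqrt{\rho\Delta}$, and the oscillation of $f$ is at most $44\rho R^2\le\Delta$. The stochastic gradient in $y$ has second moment at most $\frac2\kappa(\rho\Delta+\sigma^2)\le G_y^2$. So all parameter constraints hold.

The unconstrained maximizer $u^*$ solves $\rho(u^*-x)=\nabla H(u^*)$. By (8), it satisfies $\|u^*\|<3R$ for $x\in\mathcal X$. Therefore
$$v:=\nabla\Phi(x)=\nabla H(x+v/\rho).$$
By (8) again, $\|(1-m/\rho)v-mx\|\le mR$. Hence $\langle\nabla\Phi(x),x\rangle\ge0$ when $\|x\|=R$.

*Conclusion.* In both instances, $\nabla\Psi(x)$ equals $\nabla\Phi(\hat x)$ plus a vector in the normal cone of $\mathcal X$ at $\hat x$. The boundary inequality thus gives $\|\nabla\Phi(\hat x)\|\le\|\nabla\Psi(x)\|$. Moreover, $\nabla\Phi(\hat x)$ is the value of $\nabla H$ at a point within distance $\frac3{2\rho}\|\nabla\Psi(x)\|$ of $x$. It follows that
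$$\|\nabla H(x)\|\le2\|\nabla\Psi(x)\| .$$

Each oracle call for $f$ can be simulated by one call for $H$, and the output can be counted as one further query. Use the instance with the larger $\sigma^2$, so that $\sigma^2\ge(G_x^2+\kappa G_y^2)/6$. For small $c_0$, the output satisfies $\|\nabla\Psi(x)\|\ge2\epsilon$ with probability at least $1/2$. Hence some realization of $H$ has $\mathbb E\|\nabla\Psi(x)\|^2\ge2\epsilon^2$. ∎

## C Lemmas

### C.1 Technical lemmas

**Lemma C.1.** There are random variables $e_t\ge0$ with $\mathbb Ee_t\le CN_t$ such that, almost surely, for all $t$ and all $(a,b)\in\mathcal X\times\mathcal Y$,
$$\frac{\|x_{t+1}-a\|^2-\|x_t-a\|^2}{2\beta_t}\le f(a,y_t)-f(z_t)+\frac{\rho_1}2\|x_t-a\|^2+\langle\xi_t^x,a-x_t\rangle+e_t, \tag{9}$$
$$\frac{\|y_{t+1}-b\|^2-\|y_t-b\|^2}{2\beta_t}\le f(z_t)-f(x_t,b)-\frac{\mu_1}2\|y_t-b\|^2+\langle\xi_t^y,b-y_t\rangle+e_t. \tag{10}$$

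**Lemma C.2.** The noise satisfies the following bounds.

1. For $s\le t$, both $|\mathbb E\langle\xi_t,z_t-z_s\rangle|$ and $|\mathbb E\langle\xi_t^x,x_t-x_s\rangle|$ are at most $N_t$.
2. $\mathbb E\|A_s\xi\|^2\le3G^2A_s\eta$.
3. $\sum_{s<n}|\mathbb E\langle A_{s+1}\xi^y,\ y_{s+1}-y_s\rangle|\le R_n$.

**Lemma C.3.** For every $n\ge1$,
$$\frac{\gamma\rho}{16}\sum_{s<n}\theta_s\,\mathbb ES_s\le\Delta+3\rho\bar D^2+CR_n .$$

**Lemma C.4.** For every $s\ge0$,
$$\mathbb E\mathcal G(z_s)\le C\rho^2\,\mathbb ES_s+C\rho\,A_sN .$$

### C.2 Proofs of the technical lemmas

**Proof of Lemma C.1.** Projections are nonexpansive, so the left side of (9) is at most
$$\langle\hat h_t^x+\xi_t^x,\ a-x_t\rangle+\beta_t\|h_t\|^2/2 ,$$
and similarly for (10). The last term has mean at most $N_t$.

Let $\mu_0=(1+\gamma)\rho$ in case (a) and $\mu_0=0$ in case (b). Then $\mu_0\le\min\{r\mu,2\rho\}$. We claim that
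$$\begin{aligned}\langle\hat h_t^x,a-x_t\rangle&\le f(a,y_t)-f(z_t)+\tfrac\rho2\|a-x_t\|^2+CG\sqrt{\eta_t}\,\|a-x_t\|+CG^2\eta_t/\rho,\\ \langle\hat h_t^y,b-y_t\rangle&\le f(z_t)-f(x_t,b)-\tfrac{\mu_0}2\|b-y_t\|^2+CG\sqrt{\eta_t}\,\|b-y_t\|+CG^2\eta_t/\rho.\end{aligned}\tag{11}$$
Under (U), this is (3), without the error terms.

Under (M), put $z'=(x',y')=z_{t-\tau_t}$, so that $\|z_t-z'\|\le G\ell_t$. Fix a deterministic $a$. By (3),
$$\langle h_t^x,a-x_t\rangle-F(a,y_t;O_t)+F(z_t;O_t)-\tfrac\rho2\|a-x_t\|^2\le0 .$$
Replace $z_t$ by $z'$ on the left, keeping $h_t^x$ fixed. This changes the expression by at most
$$\omega=3G^2\ell_t+\rho G\ell_t\big(\|a-x'\|+G\ell_t\big),$$
which is $\mathcal F_{t-\tau_t}$-measurable.

Now take the conditional expectation given $\mathcal F_{t-\tau_t}$. The function $o\mapsto F(a,y';o)-F(z';o)$ is bounded by $G\|a-x'\|$. Its conditional mean at $O_t$ is therefore within $2d(\tau_t)G\|a-x'\|$ of $f(a,y')-f(z')$. Replacing $z'$ by $z_t$ again costs another $\omega$, since $\|\hat h_t\|\le G$. The total error is at most
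$$6G^2\ell_t+2G\big(\rho\ell_t+d(\tau_t)\big)\big(\|a-x_t\|+2G\ell_t\big).$$
We have $\rho\ell_t+d(\tau_t)\le3\min\{1,\sqrt{\eta_t}\}$ and $\ell_t\le\eta_t/\rho$. This proves the first line of (11) for each fixed $a$.

The second line follows by the same steps, with the quadratic coefficient $\rho$ replaced by $-\mu_0$. Since $\mu_0\le2\rho$, the error at most doubles. Applying this to a countable dense set of points and using continuity gives (11) for all $(a,b)$ simultaneously.

Finally, Young's inequality gives
$$CG\sqrt{\eta_t}\,\|v\|\le\frac{\gamma\rho}{16}\|v\|^2+\frac{4C^2G^2\eta_t}{\gamma\rho}.$$
This yields (9) in both cases, and (10) in case (a). In case (b), the coefficient of $\|y_t-b\|^2$ obtained is $\rho/16=-\mu_1/2+\rho$. We move the excess $\rho\|y_t-b\|^2\le\rho\bar D^2$ into $e_t$. ∎

**Proof of Lemma C.2.** The vector $\xi_t$ is orthogonal in $L^2$ to every $\mathcal F_{t-\tau_t}$-measurable vector. Also $\|z_{i+1}-z_i\|_{L^2}\le G\beta_i$.

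1. We may replace $z_s$ by $z_{\max\{s,\,t-\tau_t\}}$ without changing the expectation. Cauchy–Schwarz then gives the bound $G^2\ell_t\le N_t$. The same argument applies to the $x$ component.

2. For $t'\le t$, the term $\mathbb E\langle\xi_t,\xi_{t'}\rangle$ vanishes unless $t'\ge t-\tau_t$. Since $w_{s,t'}\le c\beta_{t'}$,
$$\mathbb E\|A_s\xi\|^2\le2G^2\sum_{t\ge s}w_{s,t}\,c\,\ell_t\le3G^2A_s\eta .$$

3. For $t>s$, the term $|\mathbb E\langle\xi_t^y,y_{s+1}-y_s\rangle|$ is at most $G^2\beta_s$, and it vanishes unless $s\ge t-\tau_t$. For $s<n$, we have $w_{s+1,t}\le\theta_t$ if $t<n$, and $w_{s+1,t}\le w_{n,t}$ if $t\ge n$. Summing first over $s$ gives the bound
$$G^2\Big(\sum_{t<n}\theta_t\ell_t+A_n\ell\Big)\le R_n .$$
∎

**Proof of Lemma C.3.** Define
$$V_s=A_s\big[f(z_t)+\tfrac c2\|y_t-y_s\|^2\big],\qquad q_s=A_s[y_t]-y_s,\qquad \zeta_s=A_s\xi^y .$$
By Jensen's inequality, $\|q_s\|^2\le S_s^y\le\bar D^2$.

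*Step 1: the minimizing player.* Apply $A_s$ to (9) with $a=x_s$, and use (6). Since $(c-\rho_1)/2=3\gamma\rho/16$, Lemma C.2(1) gives
$$\mathbb EA_s\big[f(z_t)-f(x_s,y_t)\big]\le-\tfrac{3\gamma\rho}{16}\,\mathbb ES_s^x+CA_sN. \tag{12}$$

*Step 2: the maximizing player.* Let $u_t=f(z_t)+\frac c2\|y_t-y_{s+1}\|^2$. Then $V_{s+1}=A_{s+1}u$ and $u_s\ge f(z_s)$. By (5),
$$\frac{V_{s+1}-V_s}{\theta_s}\le A_su-f(z_s)+A_s\Big[\frac{\|y_{s+1}-y_t\|^2-\|y_s-y_t\|^2}{2\beta_s}\Big].$$
Bound the last term by (10) at time $s$, with $b=y_t$. This is allowed because (10) holds for all $b$ simultaneously. We obtain
$$\frac{V_{s+1}-V_s}{\theta_s}\le A_s\big[f(z_t)-f(x_s,y_t)\big]+\tfrac c2A_s\|y_t-y_{s+1}\|^2-\tfrac{\mu_1}2S_s^y+\langle\xi_s^y,q_s\rangle+e_s .$$
Next, use
$$\|y_t-y_{s+1}\|^2\le(1+\tfrac\gamma8)\|y_t-y_s\|^2+\tfrac9\gamma\beta_s^2\|h_s\|^2 .$$
We have $\mu_1-c(1+\frac\gamma8)\ge\frac{3\gamma\rho}{16}$ and $c\beta_s^2G^2/\gamma\le CN_s$. Taking expectations and inserting (12),
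$$\mathbb E[V_{s+1}-V_s]\le\theta_s\Big(-\tfrac{3\gamma\rho}{32}\,\mathbb ES_s+\mathbb E\langle\xi_s^y,q_s\rangle+CN_s+CA_sN\Big). \tag{13}$$

*Step 3: the cross term.* By (5),
$$\zeta_{s+1}=(1+\theta_s)\zeta_s-\theta_s\xi_s^y,\qquad q_{s+1}=(1+\theta_s)q_s-(y_{s+1}-y_s).$$
Expanding $\langle\zeta_{s+1},q_{s+1}\rangle$ gives the exact identity
$$\theta_s\langle\xi_s^y,q_s\rangle=\langle\zeta_s,q_s\rangle-\langle\zeta_{s+1},q_{s+1}\rangle+\theta_s\langle\zeta_s+\zeta_{s+1},q_s\rangle-\langle\zeta_{s+1},y_{s+1}-y_s\rangle .$$

Since $\eta$ is nonincreasing, (5) gives $A_{s+1}\eta\le A_s\eta$. Young's inequality and Lemma C.2(2) then yield
$$\mathbb E\langle\zeta_s+\zeta_{s+1},q_s\rangle\le\tfrac{\gamma\rho}{32}\,\mathbb ES_s+CA_sN,\qquad |\mathbb E\langle\zeta_s,q_s\rangle|\le\rho\bar D^2+A_sN .$$
Sum the identity over $s<n$, and use Lemma C.2(3) and (7):
$$\sum_{s<n}\theta_s\,\mathbb E\langle\xi_s^y,q_s\rangle\le\tfrac{\gamma\rho}{32}\sum_{s<n}\theta_s\,\mathbb ES_s+2\rho\bar D^2+CR_n. \tag{14}$$

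*Step 4: the endpoints.* Clearly $V_n\ge\inf f$. By (12) with $s=0$, and since $f(x_0,y_t)\le\Phi(x_0)$,
$$\mathbb EV_0\le\Phi(x_0)+\rho\bar D^2+CA_0N .$$
Summing (13) over $s<n$ and inserting (14) and (7) proves the lemma. ∎

**Proof of Lemma C.4.** The function $(a,b)\mapsto f(a,b)+\rho\|a-x_s\|^2$ is continuous, $\rho$-strongly convex in $a$, and concave in $b$. Since $\mathcal Y$ is compact, it has a saddle point $\hat z=(a,b)$. Here $a=\hat x_s$, and $b$ maximizes $f(a,\cdot)$.

Put $v=(v^x,v^y)=z_s-\hat z$ and $\delta_t=z_t-z_s$. Then $\mathcal G(z_s)\le4\rho^2\|v\|^2$. The saddle property and strong convexity give
$$f(a,y_t)-f(x_t,b)\le-\rho\|v^x\|^2+\rho\|\delta_t^x\|^2-\tfrac\rho2\|x_t-a\|^2 .$$

Add (9) and (10) at this $(a,b)$. Use $\rho_1-\rho\le\rho/8$ and $\mu_1\ge\rho$, together with
$$\|x_t-a\|^2\le2\|v^x\|^2+2\|\delta_t^x\|^2,\qquad \|y_t-b\|^2\ge\tfrac12\|v^y\|^2-\|\delta_t^y\|^2 .$$
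The result is
$$\frac{\|z_{t+1}-\hat z\|^2-\|z_t-\hat z\|^2}{2\beta_t}\le-\tfrac\rho4\|v\|^2+2\rho\|\delta_t\|^2-\langle\xi_t,v+\delta_t\rangle+2e_t .$$

Apply $A_s$. By (6), the left side becomes
$$\tfrac c2A_s\big[\|v+\delta_t\|^2-\|v\|^2\big]\ge-c\|v\|\sqrt{S_s}.$$
Therefore
$$\tfrac\rho4\|v\|^2\le\|v\|\big(c\sqrt{S_s}+\|A_s\xi\|\big)+2\rho S_s+A_s\big[2e_t-\langle\xi_t,\delta_t\rangle\big].$$
Young's inequality now gives, pathwise,
$$\frac{\mathcal G(z_s)}{32\rho}\le\frac\rho8\|v\|^2\le C\rho S_s+\frac4\rho\|A_s\xi\|^2+A_s\big[2e_t-\langle\xi_t,\delta_t\rangle\big].$$
Take expectations of the outer terms, and apply Lemma C.1 and parts 1 and 2 of Lemma C.2. ∎
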